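\documentclass[a4paper,11pt,reqno]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\Out}{\mathcal O}
\newcommand{\K}{\mathcal K}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\bf Polynomial perturbations of $A_{T,S}^{(2)}$ on Hilbert spaces and the degree problem for idempotents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be a bounded operator between complex Hilbert spaces. We prove that any two points in one connected
component of the set of outer inverses of $A$ are joined in this set by a polynomial path of degree at most four,
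and we determine exactly when degree three is enough. Some pair needs degree four if and only if $A$ is not compact.
When $A$ has finite rank $n\geq 2$, the degree needed to join two homotopic families of outer inverses over a compact
space of dimension $m$ is $m/(n-1)+O(1)$ in the worst case. In particular, there is a $C^*$--algebra in which the degree
needed to join two idempotents is unbounded on a single component. This answers a question of Makai and Zem\'anek.
\end{abstract}

\section{Introduction}

Throughout, $X$ and $Y$ are complex Hilbert spaces, not necessarily separable, and $A$ belongs to the space $B(X,Y)$ of
bounded operators. We write $R(\cdot)$ and $N(\cdot)$ for range and null space. The outer inverses of $A$ form the set
$$
\Out(A)=\{G\in B(Y,X)\,\vert\,GAG=G\},
$$
which carries the norm topology. An outer inverse is determined by $T=R(G)$ and $S=N(G)$ and is written $A_{T,S}^{(2)}$.
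For $A=I$ it is the idempotent onto $T$ along $S$.

Du and Xue \cite{DX} compare $G_0=A_{T_0,S_0}^{(2)}$ with $G_1=A_{T_1,S_1}^{(2)}$ when $T_1$, $S_1$ are close to $T_0$, $S_0$
in the gap metric. They move one subspace at a time, passing through $A_{T_1,S_0}^{(2)}$. Without any smallness assumption,
the two kinds of step in their argument lead to the following conditions.
\begin{enumerate}
\item[(R)] There is a closed subspace $S\subset Y$ such that $A_{T_0,S}^{(2)}$ and $A_{T_1,S}^{(2)}$ both exist.
\item[(N)] There is a closed subspace $T\subset X$ such that $A_{T,S_0}^{(2)}$ and $A_{T,S_1}^{(2)}$ both exist.
\end{enumerate}
For a large perturbation both may fail. We ask how complicated a formula must be which carries $G_0$ to $G_1$ through outer
inverses. Let $d(G_0,G_1)$ be the least degree of a polynomial $G(t)$ with coefficients in $B(Y,X)$ such that
\begin{equation}\label{1eqa}
G(t)AG(t)=G(t)\quad(t\in\C),\qquad G(0)=G_0,\quad G(1)=G_1,
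\end{equation}
and let $d(G_0,G_1)=\infty$ if there is none.

For idempotents this quantity has been studied since the 1980s. Two idempotents in one component of the set of
idempotents of a Banach algebra are joined by a polygonal path (Kovarik \cite{Ko}) and by a polynomial path
(Esterle \cite{Es}). Tr\'emon \cite{Tr} proved that degree three suffices for matrices. Makai and Zem\'anek
\cite{MZ1} obtained the same bound for idempotent operators of finite rank or finite corank. On a separable infinite--dimensional
Hilbert space, Giol \cite{Gi} proved that four segments suffice and may be needed, and he related this to the problem
of common complements solved by Lauzon and Treil \cite{LT}. Together with Esterle's product construction, four segments give a polynomial of
degree at most eight. Makai and Zem\'anek \cite{MZ2} ask whether the least degree has a bound valid in all
Banach algebras. They point out that this is open even if the bound may depend on the algebra, or on the component.

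In this paper we find the best bound on Hilbert spaces, for every $A$, and we show that no bound exists in Banach algebras.
If $G_0$ and $G_1$ lie in one component of $\Out(A)$, then Theorem \ref{3T1} gives
$$
d(G_0,G_1)\leq 3\ \text{ if (R) or (N) holds},\qquad d(G_0,G_1)=4\ \text{ otherwise}.
$$
Theorem \ref{3T2} treats homotopic continuous families $G_0(x)$, $G_1(x)$ over a compact space of dimension at most $m$,
when $A$ has finite rank $n\geq2$. With $k=\lceil (m-1)/(2n-2)\rceil$, degree $2k+5$ always suffices, and some families over
the cube $[0,1]^m$ need degree at least $2k$. Hence the question of \cite{MZ2} has a negative answer in each of its forms
(Corollary \ref{3C2}). We do not determine the exact value between $2k$ and $2k+5$.

The lower bound for families comes from the homology of a loop space. It is in the spirit of Phillips' topological proof
\cite{Ph} that the exponential rank of algebras of continuous matrix functions can be arbitrarily large. The upper bound adapts the Morse
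theory of broken geodesics in the unitary group, which is due to Bott (see \cite{Mi}).

\section{Preliminaries}

The orthogonal projection onto a closed subspace $M$ is denoted by $P_M$. Complements are understood to be closed, and
$\dotplus$ denotes a direct sum. The inverse $G=A_{T,S}^{(2)}$ exists exactly when $N(A)\cap T=\{0\}$, $AT$ is closed and
$AT\dotplus S=Y$ (cf. \cite{DX}). Then $AG$ is the idempotent onto $AT$ along $S$, $GA$ is an idempotent onto $T$, and
$G^*=(A^*)_{S^\perp,T^\perp}^{(2)}$. Thus (R) says that $AT_0$ and $AT_1$ have a common complement in $Y$, and (N) is
condition (R) for $A^*$, $G_0^*$, $G_1^*$.

If $V$ is an isomorphism of a Hilbert space $K$ onto $T$, then $G=VW$ with $W\in B(Y,K)$ and $WAV=I_K$. Conversely,
$WAV=I_K$ implies $VW\in\Out(A)$.

We use the standard fact that a continuous path of idempotents in a unital Banach algebra has the form $P_t=g_tP_0g_t^{-1}$,
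where $g_t$ is a continuous path of invertible elements and $g_0=1$. For self--adjoint idempotents in a $C^*$--algebra,
$g_t$ can be taken unitary.

Dimension of a subspace means Hilbert dimension, and $\rank C=\dim\overline{R(C)}$. For an infinite cardinal $\alpha$,
let $\K_\alpha$ be the class of norm limits of operators of rank less than $\alpha$. So $\K_{\aleph_0}$ consists of the
compact operators; this is the only case needed for separable spaces. The class $\K_\alpha$ is stable under sums, adjoints
and multiplication by bounded operators. If $C\in\K_\alpha$ and $\varepsilon>0$, then every closed subspace of dimension
$\alpha$ contains a closed subspace of dimension $\alpha$ on which $C$ has norm less than $\varepsilon$. If
$C\notin\K_\alpha$, the spectral theorem shows that $C$ is bounded below on a closed subspace of dimension $\alpha$.

\begin{proposition}[{\cite[Theorem 0.1]{LT}}]\label{2P1}
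Let $M_0,\,M_1$ be closed subspaces of a Hilbert space. Put $a_0=\dim(M_0\cap M_1^\perp)$ and $a_1=\dim(M_1\cap M_0^\perp)$.
Let $c_\varepsilon$ be the dimension of the spectral subspace of $P_{M_0}P_{M_1}|_{M_0}$ for the interval
$(0,1-\varepsilon)$. Then $M_0$ and $M_1$ have a common complement if and only if $a_0+c_\varepsilon=a_1+c_\varepsilon$
for some $\varepsilon\in(0,1)$.
\end{proposition}

\begin{lemma}\label{2L1}
Let $P_0,\,P_1$ be idempotents on a Hilbert space whose ranges $M_0,\,M_1$ have no common complement. Put
$\alpha=\max\{a_0,a_1,\aleph_0\}$. Then $a_0\neq a_1$, and the operators $(I-P_0)P_1$ and $(I-P_1)P_0$ have the following properties.
\begin{enumerate}
\item[$(1)$] Both have rank at most $\alpha$, and at least one belongs to $\K_\alpha$.
\item[$(2)$] If both belong to $\K_\alpha$, then $\alpha=\aleph_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Proposition \ref{2P1}, $a_0\neq a_1$ and $c_\varepsilon<\alpha$ for every $\varepsilon$. The polar decomposition of
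$P_{M_1}|_{M_0}$ shows that $c_\varepsilon$ is unchanged when $M_0$ and $M_1$ are interchanged. Hence
$\|(I-P_{M_0})x\|^2\leq\varepsilon\|x\|^2$ on a closed subspace of codimension $a_1+c_\varepsilon$ in $M_1$. It follows that
$$
(I-P_0)P_1=(I-P_0)(I-P_{M_0})P_{M_1}P_1
$$
has rank at most $\alpha$, and that it belongs to $\K_\alpha$ if $a_1<\alpha$. The same holds with the indices interchanged.
Since $\min\{a_0,a_1\}<\alpha$, this proves (1).

We have $\|(I-P_0)P_1x\|\geq\|x\|$ on $M_1\cap M_0^\perp$, and symmetrically. So the hypothesis of (2) gives
$a_0,a_1<\alpha$, which forces $\alpha=\aleph_0$.
\end{proof}

\begin{lemma}\label{2L2}
Let $P_t$, $0\leq t\leq1$, be a continuous path of idempotents on a Hilbert space, and let $M_t=R(P_t)$. If $(I-P_1)P_0$ and
all the operators $P_0P_tP_0-P_0$ are compact, then $a_0=a_1$.
\end{lemma}
\begin{proof}
Write $P_t=g_tP_0g_t^{-1}$ as above and put $C_t=g_t^{-1}P_t|_{M_0}\in B(M_0)$. Since $P_0g_tC_t-I_{M_0}$ is compact, each $C_t$ is
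semi--Fredholm. As $C_0=I_{M_0}$, all of them have index zero. So $P_1|_{M_0}\colon M_0\to M_1$ is Fredholm of index zero.
It differs from $P_{M_1}|_{M_0}\colon M_0\to M_1$ by the compact operator $P_{M_1}(I-P_1)|_{M_0}$, and $P_{M_1}|_{M_0}$ has
nullity $a_0$ and deficiency $a_1$.
\end{proof}

The next four results are used only for families. We write $\Lambda Z$ for the space of based loops in $Z$, and $*$ for
concatenation of paths. Homology has integer coefficients.

\begin{proposition}\label{2P2}
\leavevmode
\begin{enumerate}
\item[$(1)$] {\rm(\cite{Na})} If $Z$ is a complex affine algebraic set of complex dimension at most $r$, possibly singular,
then $H_q(Z)=0$ for $q>r$.
\item[$(2)$] {\rm(\cite{BS})} For $r\geq1$, the ring $H_*(\Lambda\mathbb S^{r+1})$, with the product induced by $*$, is the polynomial
ring on the class of the canonical map $\mathbb S^r\to\Lambda\mathbb S^{r+1}$.
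\item[$(3)$] {\rm(\cite{Lo})} On a real analytic Riemannian manifold, a relatively compact forward trajectory of the negative
gradient of a real analytic function converges to a critical point.
\item[$(4)$] {\rm(\cite[Theorem III.7]{Sh})} Let $z$ be a fixed point of a smooth local diffeomorphism $\Phi$. Suppose that
$D\Phi(z)$ has exactly $r$ eigenvalues of modulus greater than one, counted with multiplicity. Then there are an open neighbourhood
$O$ of $z$ and a $C^1$ submanifold of codimension $r$ which contains every point whose forward orbit stays in $O$.
\end{enumerate}
\end{proposition}

\section{Main results}

In polynomial formulas we put $s=1-t$. The obstruction to cubic paths is the following algebraic fact.

\begin{lemma}\label{3L1}
Let $p(t)$ be a polynomial of degree at most three with coefficients in an associative complex algebra, and let $p(t)^2=p(t)$.
Suppose that $e=p(0)$ and $f=p(1)$ satisfy $ef=fe=f$. Then $e=f$ and $ep(t)e=e$ for all $t$.
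\end{lemma}
\begin{proof}
Adjoin a unit. The idempotents $e_1=f$, $e_2=e-f$, $e_3=1-e$ are mutually orthogonal and have sum $1$. Put $p_{ab}=e_ape_b$.
For $a\neq b$, $p_{ab}$ vanishes at $0$ and at $1$.

Differentiating $p^2=p$ gives $pp'p=0$ and $(1-p)p'(1-p)=0$. Thus $p_{ab}'(0)=0$ for $a,b\in\{1,2\}$, while $p_{11}'(1)=0$ and
$p_{ab}'(1)=0$ for $a,b\in\{2,3\}$. Since the degree is at most three, we get
\begin{gather*}
p_{11}=e_1,\qquad p_{22}=s^2(s+3t)e_2,\\
p_{12}=st^2x,\quad p_{21}=st^2y,\quad p_{23}=s^2tz,\quad p_{32}=s^2tw
\end{gather*}
with constant $x,y,z,w$. Now $p_{21}p_{12}+p_{23}p_{32}=p_{22}-p_{22}^2$ and $1-s^2(s+3t)=t^2(3s+t)$. After division by $s^2t^2$,
$$
t^2yx+s^2zw=(3s^2+10st+3t^2)e_2.
$$
The polynomials $s^2$, $st$, $t^2$ are linearly independent, so $e_2=0$. Hence $e=f$ and $epe=p_{11}=e$.
\end{proof}

From here to Theorem \ref{3T1}, $G_j=A_{T_j,S_j}^{(2)}$ for $j=0,1$. The next proposition carries the cubic paths known for
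idempotents (cf. \cite{Tr,MZ1}) over to outer inverses.

\begin{proposition}\label{3P1}
Suppose that {\rm(R)} holds, and let $Q_j$ be the idempotent onto $AT_j$ along $S$. Put
$$
F(t)=sG_0Q_0+tG_1Q_1,\qquad Z(t)=sG_0+tG_1.
$$
Then {\rm(\ref{1eqa})} is satisfied by
\begin{equation}\label{3eqa}
G(t)=F(t)+F(t)AZ(t)\big(I_Y-AF(t)\big).
\end{equation}
Consequently, each of {\rm(R)} and {\rm(N)} implies $d(G_0,G_1)\leq3$.
\end{proposition}
\begin{proof}
Put $F_j=G_jQ_j$. Then $AF_j=Q_j$. Since $Q_0$ and $Q_1$ have the same null space, $Q_jQ_l=Q_j$ and so $F_jAF_l=F_j$ for
$j,l\in\{0,1\}$. Hence $FAF=F$, and then $GAF=F$. As $G=F\,[I_Y+AZ(I_Y-AF)]$, we get $GAG=G$. Finally $F_jAG_j=G_j$ and
$G_jAF_j=F_j$, so that $G(j)=F_j+G_j-F_j=G_j$. The case (N) follows by taking adjoints.
\end{proof}

If $\|AG_0-AG_1\|<1$, then $AT_1\cap S_0=\{0\}$, and $AT_1+S_0=Y$ because $AG_1+(I_Y-AG_0)$ is invertible. So (R) holds with $S=S_0$.
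By Proposition \ref{3P1} the path components of $\Out(A)$ are therefore open, and they coincide with its components.

The second construction needs no common complement. It uses a part of $A$ which is almost annihilated by both $G_0$ and $G_1$.

\begin{proposition}\label{3P2}
Let $G_j=V_jW_j$, where $V_j\in B(K,X)$, $W_j\in B(Y,K)$ and $W_jAV_j=I_K$. Suppose that for every $\varepsilon>0$ there are
$J\in B(K,X)$ and $L\in B(Y,K)$ with
$$
LAJ=I_K,\qquad\|W_jAJ\|<\varepsilon,\quad\|LAV_j\|<\varepsilon\quad(j=0,1).
$$
Then $d(G_0,G_1)\leq4$.
\end{proposition}
\begin{proof}
Replace $V_1,\,W_1$ by $\lambda V_1,\,\lambda^{-1}W_1$ with $\lambda$ large. This preserves the hypotheses, and we may thus assume that
$\kappa=W_1AV_0$ has norm less than one. For $a,b,c\in B(K)$ put
$$
V(t)=s^2V_0+st(V_0a+Jc)+t^2V_1,\qquad W(t)=s^2W_0+st(bW_1+L)+t^2W_1.
$$
If $W(t)AV(t)=I_K$ for all $t$, then $G(t)=V(t)W(t)$ satisfies (\ref{1eqa}) and has degree at most four.

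Write $\xi_j=W_jAJ$ and $\eta_j=LAV_j$, and compare $W(t)AV(t)$ with $(s+t)^4I_K$. The coefficients of $s^4$ and $t^4$ agree.
The coefficients of $s^3t$, $st^3$ and $s^2t^2$ agree when
\begin{equation}\label{3eqb}
\begin{aligned}
a+b\kappa+\xi_0c+\eta_0&=4I_K,\\
b+\kappa a+\xi_1c+\eta_1&=4I_K,\\
c+b\kappa a+b\xi_1c+\eta_0a+\kappa+W_0AV_1&=6I_K.
\end{aligned}
\end{equation}
Regard $\xi_0,\xi_1,\eta_0,\eta_1\in B(K)$ as free parameters, and first let them be zero. Since $\|\kappa\|<1$, the linear map
$\Theta(a,b)=(a+b\kappa,\,b+\kappa a)$ is invertible on $B(K)^2$. So the first two equations determine $a$ and $b$, and the third
determines $c$. At this solution the derivative of the left side with respect to $(a,b,c)$ is block triangular, with diagonal blocks
$\Theta$ and the identity. By the implicit function theorem there is $\varepsilon>0$ such that (\ref{3eqb}) is solvable whenever
the four parameters have norm less than $\varepsilon$. It remains to choose $J$ and $L$ for this $\varepsilon$.
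\end{proof}

For $G_t\in\Out(A)$ we write $A_t=A-AG_tA$. Note that $A_tG_t=0$ and $G_tA_t=0$.

\begin{lemma}\label{3L2}
Suppose that neither {\rm(R)} nor {\rm(N)} holds. Then there is an infinite cardinal $\alpha$ such that, after interchanging
$G_0$ and $G_1$ if necessary, the following statements are true.
\begin{enumerate}
\item[$(1)$] $A_0G_1\in\K_\alpha$, $G_1A_0\in\K_\alpha$ and $\rank(A_0-A_1)\leq\alpha$.
\item[$(2)$] If $A_0-A_1\in\K_\alpha$, then there is no continuous path $G_t$ from $G_0$ to $G_1$ in $\Out(A)$ with
$AG_0A_tG_0\in\K_\alpha$ for all $t\in[0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Lemma \ref{2L1} applies to the idempotents $P_j=AG_j$, with a cardinal $\alpha'$. Its two operators are $A_0G_1$ and $A_1G_0$.
It also applies to $A^*G_j^*$, with a cardinal $\alpha''$, and then its two operators are the adjoints of $G_1A_0$ and $G_0A_1$.
Put $\alpha=\max\{\alpha',\alpha''\}$. All four operators have rank at most $\alpha$, and each of the two pairs has a member in $\K_\alpha$.

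Direct multiplication gives
\begin{equation}\label{3eqc}
A_0-A_1=(A_0G_1)A-A(G_0A_1)=A(G_1A_0)-(A_1G_0)A.
\end{equation}
So $\rank(A_0-A_1)\leq\alpha$. If $A_0-A_1\notin\K_\alpha$, then (\ref{3eqc}) leaves two possibilities: $\K_\alpha$ contains $A_0G_1$ and
$G_1A_0$, or it contains $A_1G_0$ and $G_0A_1$. They differ by an interchange of indices. If $A_0-A_1\in\K_\alpha$, then all four
operators are in $\K_\alpha$, because $A_0G_1=(A_0-A_1)G_1$ and likewise for the others. This proves (1).

In the last case, Lemma \ref{2L1} (2), applied to a pair whose cardinal is $\alpha$, gives $\alpha=\aleph_0$. For a path as in (2), put $P_t=AG_t$.
Then $(I-P_1)P_0=A_1G_0$ and $P_0P_tP_0-P_0=-AG_0A_tG_0$ are compact. So $a_0=a_1$ by Lemma \ref{2L2}, whereas $a_0\neq a_1$ by
Lemma \ref{2L1}.
\end{proof}

We can now prove the first main theorem.

\begin{theorem}\label{3T1}
Let $A\in B(X,Y)$, and let $G_0=A_{T_0,S_0}^{(2)}$ and $G_1=A_{T_1,S_1}^{(2)}$ lie in the same component of $\Out(A)$. Then
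\begin{enumerate}
\item[$(1)$] $d(G_0,G_1)\leq4$;
\item[$(2)$] $d(G_0,G_1)\leq3$ if and only if {\rm(R)} or {\rm(N)} holds.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Fix a continuous path $G_t$ from $G_0$ to $G_1$ in $\Out(A)$. We first reduce to the case
\begin{equation}\label{3eqd}
\dim(X\oplus Y)\leq\max\{\aleph_0,\rank(A_0-A_1)\}.
\end{equation}
Regard $A$ and $G_t$ as operators on $X\oplus Y$. Consider the smallest closed subspace which contains $R(A_0-A_1)$ and reduces
$P_X$, $A$ and $G_t$ for rational $t$. It has the form $X'\oplus Y'$, it reduces every $G_t$, and its dimension is at most the right side
of (\ref{3eqd}). On its orthogonal complement we have $AG_0A=AG_1A$. Since $R(AG_jA)=AT_j$, condition (R) holds for that summand,
and Proposition \ref{3P1} supplies a cubic path there. So it suffices to treat $X'\oplus Y'$, that is, to assume (\ref{3eqd}).

By Proposition \ref{3P1} we may also assume that (R) and (N) fail. Take $\alpha$ and the order of the indices from Lemma \ref{3L2},
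reversing the path if necessary. Then $\dim X\leq\alpha$ by (\ref{3eqd}).

We claim that $A_0\notin\K_\alpha$. For $r,t\in[0,1]$,
$$
A_t\big(I_X-(G_r-G_t)A\big)=(I_Y-AG_t)A_r,
$$
and the second factor on the left is invertible when $|r-t|$ is small. If $A_0$ were in $\K_\alpha$, finitely many such steps would give
$A_t\in\K_\alpha$ for all $t$, contrary to Lemma \ref{3L2} (2). This proves the claim. Hence $A_0$ is bounded below on a closed
subspace $E\subset X$ of dimension $\alpha$, and there is $C\in B(Y,E)$ with $CA_0|_E=I_E$.

The idempotents $G_0A$ and $G_1A$ are similar, so $\dim T_0=\dim T_1$. Thus we can write $G_j=V_jW_j$ with $W_jAV_j=I_K$ for one Hilbert
space $K$, and $\dim K\leq\alpha$. We have $W_0A_0=0$ and $A_0V_0=0$. By Lemma \ref{3L2} (1),
$$
W_1A_0=W_1A(G_1A_0)\in\K_\alpha,\qquad A_0V_1=(A_0G_1)AV_1\in\K_\alpha.
$$
Given $\varepsilon>0$, there is therefore an isometry $U\colon K\to E$ with $\|W_1A_0U\|<\varepsilon$ and
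$\|(CA_0V_1)^*U\|<\varepsilon$. Put
$$
J=(I_X-G_0A)U,\qquad L=U^*C(I_Y-AG_0).
$$
Then $AJ=A_0U$, $LA=U^*CA_0$ and $LAJ=U^*CA_0U=I_K$. Moreover $W_0AJ=0$, $LAV_0=0$, $\|W_1AJ\|<\varepsilon$ and
$\|LAV_1\|<\varepsilon$. Proposition \ref{3P2} gives (1).

(2) Sufficiency is Proposition \ref{3P1}. Suppose that (R) and (N) fail and that $G_t$ is a polynomial of degree at most three satisfying
(\ref{1eqa}). Take $\alpha$ and the order of the indices from Lemma \ref{3L2}.

The space $B(Y,X)$ is an associative algebra under the product $G\circ G'=GAG'$, and $\Out(A)$ is its set of idempotents. The set
$\mathcal N=\{G\,\vert\,AGA\in\K_\alpha\}$ is a two--sided ideal. Let $p(t)$, $e$, $f$ be the classes of $G_t$, $G_0$, $G_1$ modulo
$\mathcal N$. Since
$$
A(G_1-G_0\circ G_1)A=A_0G_1A,\qquad A(G_1-G_1\circ G_0)A=AG_1A_0,
$$
Lemma \ref{3L2} (1) gives $ef=fe=f$. By Lemma \ref{3L1}, $e=f$ and $ep(t)e=e$. The first equality says that $A_0-A_1\in\K_\alpha$.
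The second says that $AG_0A_tG_0A\in\K_\alpha$, and multiplication by $G_0$ on the right gives $AG_0A_tG_0\in\K_\alpha$.
This contradicts Lemma \ref{3L2} (2).
\end{proof}

\begin{corollary}\label{3C1}
\leavevmode
\begin{enumerate}
\item[$(1)$] Two idempotents on a complex Hilbert space with the same rank and the same nullity are joined by a polynomial path of
idempotents of degree at most four. There is such a path of degree at most three if and only if their ranges have a common complement or their
null spaces have a common complement.
\item[$(2)$] There are $G_0,G_1\in\Out(A)$ with $d(G_0,G_1)=4$ if and only if $A$ is not compact.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) The two idempotents are similar, and the group of invertible operators is connected. So Theorem \ref{3T1} applies with $A=I$.

(2) Let $A$ be compact and let $G_0$, $G_1$ lie in one component. Then $AG_0$ and $AG_1$ are similar compact idempotents. Their ranges
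have the same finite dimension, so (R) holds.

If $A$ is not compact, there are bounded operators $J$, $L$ with $LAJ=I$ on $\ell^2(\mathbb Z)$. Let $e_j$ be the coordinate projection onto
$\ell^2(\{j,j+1,\dots\})$ and put $G_j=Je_jL$ for $j=0,1$. By (1), $d(G_0,G_1)\leq4$. Since
$G_0\circ G_1=G_1\circ G_0=G_1\neq G_0$, Lemma \ref{3L1} excludes a smaller degree.
\end{proof}

We turn to perturbations which depend on a parameter. Let $\Omega$ be a compact Hausdorff space, with covering dimension $\dim\Omega$.
For continuous maps $G_0,G_1\colon\Omega\to\Out(A)$, define $d(G_0,G_1)$ by (\ref{1eqa}), the coefficients of $G(t)$ now being
continuous maps from $\Omega$ to $B(Y,X)$. For $A=I_n$ this is the least degree of a polynomial path between two idempotents of the
$C^*$--algebra $C(\Omega,M_n(\C))$. In the rest of the paper,
$$
n\geq2,\qquad m\geq1,\qquad k=\Big\lceil\frac{m-1}{2n-2}\Big\rceil .
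$$

\begin{lemma}\label{3L3}
Let $e=\operatorname{diag}(1,0,\dots,0)$. The algebra $C([0,1]^m,M_n(\C))$ contains a self--adjoint idempotent $f$, homotopic to $e$ through
idempotents, such that $d(e,f)\geq2k$.
\end{lemma}
\begin{proof}
We may assume $k\geq1$. For $d\geq1$ let $\mathcal L_d$ be the set of $n\times n$ matrix polynomials $p(t)$ of degree at most $d$ with
$p^2=p$ and $p(0)=p(1)=e$. It is an affine algebraic set. We first show that
\begin{equation}\label{3eqe}
\dim_\C\mathcal L_d\leq(n-1)(d-1).
\end{equation}
Each $p\in\mathcal L_d$ is an idempotent of rank one over the principal ideal domain $\C[t]$. So $p=vw$, where $v$ is a polynomial column,
$w$ is a polynomial row, $wv=1$ and $\deg v+\deg w=\deg p$. Let $v_1$, $w_1$ be the first coordinates, and let $\hat v$, $\hat w$
consist of the remaining ones. Then $\hat v$ and $\hat w$ vanish at $0$ and $1$, and we can normalize so that $v_1(0)=w_1(0)=1$.

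Fix $a,b\geq0$ with $a+b=d$, and consider the algebraic set of all such normalized pairs with $\deg v\leq a$ and $\deg w\leq b$.
The map $(v,w)\mapsto(\hat v,\hat w)$ has finite fibres on it, because $v_1w_1=1-\hat w\hat v$ is a nonzero polynomial and $v_1(0)=1$.
Its values lie in a vector space of dimension
$$
(n-1)\big(\max\{a-1,0\}+\max\{b-1,0\}\big)\leq(n-1)(d-1).
$$
Since $\mathcal L_d$ is covered by the images of these finitely many sets under $(v,w)\mapsto vw$, (\ref{3eqe}) follows.

Next put $\Sigma=\mathbb S^1\times(\mathbb S^{2n-2})^{k-1}$ and $q=\dim\Sigma=(2n-2)(k-1)+1$. The definition of $k$ gives $q\leq m-1$.
Take $R(e)$ as the base point of $\C P^{n-1}$. Let $\lambda\colon\mathbb S^1\to\Lambda\C P^{n-1}$ represent a generator of
$\pi_2(\C P^{n-1})$, and let $\eta\colon\mathbb S^{2n-1}\to\C P^{n-1}$ be the Hopf fibration. By the homotopy sequence of $\eta$, the map
$$
\mathbb S^1\times\Lambda\mathbb S^{2n-1}\to\Lambda\C P^{n-1},\qquad(z,\omega)\mapsto\lambda(z)*(\eta\circ\omega),
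$$
is a weak homotopy equivalence. By Proposition \ref{2P2} (2), concatenating $k-1$ canonical maps gives a map
$(\mathbb S^{2n-2})^{k-1}\to\Lambda\mathbb S^{2n-1}$ which sends the fundamental class to a generator. By the K\"unneth theorem we obtain a map
$\gamma\colon\Sigma\to\Lambda\C P^{n-1}$ which is nonzero on $H_q$.

For $b\geq1$ the manifold $\mathbb S^a\times\mathbb R^b$ embeds as an open subset of $\mathbb R^{a+b}$. Repeating this, we identify
$\Sigma\times\mathbb R^{m-q}$ with an open subset of $(0,1)^m$, and $\Sigma$ with $\Sigma\times\{0\}$. Choose a continuous compactly
supported $\chi\colon\mathbb R^{m-q}\to[0,1]$ with $\chi(0)=1$. Put
$$
\Gamma_x(t)=\gamma(z)\big(\chi(y)t\big)\qquad\text{for }x=(z,y)\in\Sigma\times\mathbb R^{m-q},
$$
and let $\Gamma_x$ be the constant path at $R(e)$ for all other $x\in[0,1]^m$. Let $f(x)$ be the orthogonal projection onto the line
$\Gamma_x(1)$. Then $f$ is homotopic to $e$, and $f=e$ on $\Sigma$.

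Suppose that $p(x,t)$ is a polynomial path of idempotents from $e$ to $f$ of degree at most $d$, where $d\geq1$. Put $\beta_x(t)=R(p(x,t))$,
and let $\bar\beta_x$ be the reversed path. The map $x\mapsto\Gamma_x*\bar\beta_x$ into $\Lambda\C P^{n-1}$ is defined on the whole cube,
so it is homotopic to a constant $\omega_0$. On $\Sigma$ we therefore have
$$
\gamma\simeq(\gamma*\bar\beta)*\beta\simeq\omega_0*\beta .
$$
The last map factors through $\mathcal L_d$, by $x\mapsto p(x,\cdot)$. Hence $H_q(\mathcal L_d)\neq0$. Proposition \ref{2P2} (1) and
(\ref{3eqe}) give $(2n-2)(k-1)+1\leq(n-1)(d-1)$, and so $d\geq2k$.
\end{proof}

For the upper bound we shorten homotopies in the unitary group $U(n)$. If $h$ is a Hermitian matrix, let $\spr h$ be the difference between
its largest and smallest eigenvalues. The use of Proposition \ref{2P2} (4) to avoid unstable critical points is a known device (cf. \cite{LSJR}).

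\begin{lemma}\label{3L4}
Let $\dim\Omega\leq m$, and let $u\colon\Omega\to U(n)$ be homotopic to the constant map $I$. Then $u$ is a finite product of
maps $e^{\ii h_\nu}$, where the $h_\nu$ are continuous Hermitian matrix functions on $\Omega$ and
$$
\sum_\nu\spr h_\nu(x)<(2k+3)\pi\qquad(x\in\Omega).
$$
\end{lemma}
\begin{proof}
Let $\mathcal B$ be the open convex set of $N$--tuples $\mathbf h=(h_1,\dots,h_N)$ of Hermitian matrices with all $\|h_\nu\|<1$. Put
$$
g_0=I,\qquad g_\nu=e^{\ii h_1}\cdots e^{\ii h_\nu},\qquad\ell(\mathbf h)=\sum_{\nu=1}^N\spr h_\nu .
$$
The map $\mathbf h\mapsto(g_1,\dots,g_N)$ identifies $\mathcal B$ analytically with an open subset of $U(n)^N$. Subdividing the homotopy,
we find $N\geq2$ and a continuous map $\sigma\colon\Omega\to\mathcal B$ with $g_N\circ\sigma=u$.

\smallskip
\emph{Step 1: a flow which does not increase $\ell$.} Consider a variation $\dot g_\nu=\ii g_\nu Z_\nu$, with $Z_\nu$ Hermitian and
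$Z_0=Z_N=0$. The derivative of $e^{\ii h_\nu}=g_{\nu-1}^{-1}g_\nu$ is
$$
\ii\int_0^1e^{\ii rh_\nu}\dot h_\nu e^{\ii(1-r)h_\nu}\,dr=\ii\big(e^{\ii h_\nu}Z_\nu-Z_{\nu-1}e^{\ii h_\nu}\big).
$$
In an orthonormal eigenbasis of $h_\nu$, with eigenvalues $\theta_1,\dots,\theta_n$, this reads
\begin{equation}\label{3eqf}
\frac{\sin\phi}{\phi}\,(\dot h_\nu)_{ab}=e^{\ii\phi}(Z_\nu)_{ab}-e^{-\ii\phi}(Z_{\nu-1})_{ab},\qquad\phi=\frac{\theta_a-\theta_b}2,
\end{equation}
where the quotient is $1$ at $\phi=0$. The diagonal entries show that $\mathcal E=\frac12\sum_\nu\tr h_\nu^2$ has derivative
$-\sum_{\nu=1}^{N-1}\tr\big((h_{\nu+1}-h_\nu)Z_\nu\big)$. Let $\Phi_\tau$ be the flow on $\mathcal B$ defined by
\begin{equation}\label{3eqg}
\dot g_\nu=\ii g_\nu(h_{\nu+1}-h_\nu)\quad(1\leq\nu<N),\qquad\dot g_N=0.
\end{equation}
On each level set of $g_N$ it is the negative gradient flow of the analytic function $\mathcal E$, for the metric $\sum_\nu\tr Z_\nu^2$.

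Let $\mu_\nu$ be the largest eigenvalue of $h_\nu$, and put $\mu_0=\mu_1$, $\mu_{N+1}=\mu_N$. Along the flow, the right derivative of
$\mu_\nu$ is the maximum of $\langle\dot h_\nu v,v\rangle$ over the unit eigenvectors $v$ for $\mu_\nu$. By (\ref{3eqf}) and (\ref{3eqg})
it is at most $\mu_{\nu+1}-2\mu_\nu+\mu_{\nu-1}$. So $\max_\nu\mu_\nu$ and $\sum_{\nu=1}^N\mu_\nu$ do not increase. The same argument applies to
the largest eigenvalues of the matrices $-h_\nu$. Hence $\max_\nu\|h_\nu\|$ and $\ell$ do not increase.

In particular, each forward trajectory stays in a compact subset of $\mathcal B$ and exists for all $\tau\geq0$.
By Proposition \ref{2P2} (3) it converges to a rest point, that is, to a point $(h,\dots,h)$.

\smallskip
\emph{Step 2: few trajectories have a long limit.} Call a rest point long if $\ell>2\pi(k+1)$ there. Let $(h,\dots,h)$ be long, let
$\theta_1\geq\dots\geq\theta_n$ be the eigenvalues of $h$, and put $y_a=N\theta_a/2\pi$. Then $y_1-y_n>k+1$.

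The tangent space to the level set of $g_N$ is invariant under the linearization of (\ref{3eqg}). Fix $a<b$ and put $z_\nu=(Z_\nu)_{ab}$,
in an eigenbasis of $h$. By (\ref{3eqf}), the linearized equations for these entries form the closed system
$$
\dot z_\nu=\frac{\phi}{\sin\phi}\big(e^{\ii\phi}z_{\nu+1}-2z_\nu\cos\phi+e^{-\ii\phi}z_{\nu-1}\big),\qquad z_0=z_N=0,
$$
where $0\leq\phi<1$. Its eigenvectors are $z_\nu=e^{-\ii\nu\phi}\sin(\pi l\nu/N)$ for $1\leq l<N$, with eigenvalues
$$
\frac{2\phi}{\sin\phi}\Big(\cos\frac{\pi l}N-\cos\phi\Big).
$$
Such an eigenvalue is positive exactly when $l<y_a-y_b$. The number of positive ones is thus at least $y_a-y_b-1$.
The pair $(1,n)$ gives at least $k+1$ of them. For each $a$ with $1<a<n$, the pairs $(1,a)$ and $(a,n)$ together give at least $k$.
Since the $z_\nu$ are complex, the positive eigenvalues have total real multiplicity at least
$$
2\big((n-1)k+1\big)\geq m+1.
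$$

Apply Proposition \ref{2P2} (4) to $\Phi_1$ at each long rest point. Countably many of the resulting neighbourhoods cover the set of long rest
points. Let $\mathcal W_1,\mathcal W_2,\dots$ be the corresponding submanifolds. A trajectory with a long limit eventually stays in one
of these neighbourhoods. So it starts in
$$
\mathcal Z=\bigcup_{r,j\in\mathbb N}\Phi_r^{-1}(\mathcal W_j),
$$
which is a countable union of $C^1$ submanifolds of $\mathcal B$ of codimension greater than $m$.

\smallskip
\emph{Step 3: general position.} The space $\Omega$ has arbitrarily fine finite open covers in which each point lies in at most $m+1$ sets.
With a partition of unity we can therefore approximate $\sigma$ uniformly by a map $\sigma'$ whose image lies in a finite union $\Pi$ of
affine subspaces of dimension at most $m$. The difference set $\mathcal Z-\Pi$ is a countable union of $C^1$ images of manifolds of
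dimension less than $\dim\mathcal B$, so it has measure zero. After adding a small constant to $\sigma'$, we may assume that
$\sigma'(\Omega)\subset\mathcal B\setminus\mathcal Z$. We take $\sigma'$ so close to $\sigma$ that $u=e^{\ii h_0}\,(g_N\circ\sigma')$,
where $h_0$ is continuous and Hermitian and $\spr h_0<1$.

By Steps 1 and 2, the open sets
$$
\{x\in\Omega\,\vert\,\ell(\Phi_\tau(\sigma'(x)))<2\pi(k+1)+1\}
$$
increase with $\tau$ and cover $\Omega$. By compactness one of them is $\Omega$. For this $\tau$, let $h_1,\dots,h_N$ be the components of
$\Phi_\tau\circ\sigma'$. The flow preserves $g_N$, so $u=e^{\ii h_0}e^{\ii h_1}\cdots e^{\ii h_N}$. Finally,
$\sum_{\nu=0}^N\spr h_\nu<2\pi(k+1)+2<(2k+3)\pi$.
\end{proof}

The second main theorem determines the worst--case degree for families up to an additive constant.

\begin{theorem}\label{3T2}
Let $A\in B(X,Y)$ have finite rank $n\geq2$. Let $m\geq1$ and $k=\lceil(m-1)/(2n-2)\rceil$.
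\begin{enumerate}
\item[$(1)$] If $\Omega$ is a compact Hausdorff space with $\dim\Omega\leq m$ and $G_0,G_1\colon\Omega\to\Out(A)$ are homotopic continuous
maps, then $d(G_0,G_1)\leq2k+5$.
\item[$(2)$] There are homotopic continuous maps $G_0,G_1\colon[0,1]^m\to\Out(A)$ with $d(G_0,G_1)\geq2k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Multiplying $A$ on both sides by isomorphisms changes $\Out(A)$ by a linear isomorphism. So we may assume that $X=\C^n\oplus X'$,
$Y=\C^n\oplus Y'$ and $A=I_n\oplus0$. The upper left block $p$ of any $G\in\Out(A)$ is then an idempotent, and $R(AG)=R(p)\subset\C^n$.
Hence (2) follows from Lemma \ref{3L3}, with $G_0=e\oplus0$ and $G_1=f\oplus0$.

To prove (1), put $M_j(x)=R(AG_j(x))$. The homotopy gives a path of orthogonal projections from $P_{M_0}$ to $P_{M_1}$ in
$C(\Omega,M_n(\C))$. So there is a map $u\colon\Omega\to U(n)$, homotopic to $I$, with $uM_0=M_1$. By Lemma \ref{3L4} and compactness, we can write
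$u=e^{\ii h_1}\cdots e^{\ii h_N}$ with $\sum_\nu(\spr h_\nu+\varepsilon)<(2k+3)\pi$ for some $\varepsilon>0$. For $\nu-1\leq r\leq\nu$ put
$$
u_x(r)=e^{\ii h_1(x)}\cdots e^{\ii h_{\nu-1}(x)}e^{\ii(r-\nu+1)h_\nu(x)}.
$$
Give the interval $[\nu-1,\nu]$ the constant density $\spr h_\nu(x)+\varepsilon$. Let $0=r_0(x)<\dots<r_{2k+3}(x)=N$ divide $[0,N]$ into
parts of equal mass. These points depend continuously on $x$, and so do the subspaces
$$
L_l(x)=u_x(r_l(x))M_0(x)\subset\C^n,\qquad L_0=M_0,\quad L_{2k+3}=M_1.
$$
From now on we omit $x$. All the objects below are continuous in $x$, and orthogonal complements are taken in $\C^n$.

The unitary $u(r_l)u(r_{l-1})^{-1}$ maps $L_{l-1}$ onto $L_l$. It is a product of factors $e^{\ii h}$ for which the numbers $\spr h$ have sum
less than $\pi$. Up to a scalar, each factor equals $e^{\ii h'}$ with $\|h'\|=\frac12\spr h$, and $e^{\ii h'}$ moves every unit vector through a
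spherical distance of at most $\|h'\|$. The total is less than $\pi/2$, so no unit vector is orthogonal to its image. As $L_{l-1}$ and $L_l$ have the same
dimension,
\begin{equation}\label{3eqh}
L_{l-1}\dotplus L_l^\perp=L_l\dotplus L_{l-1}^\perp=\C^n\qquad(1\leq l\leq2k+3).
\end{equation}

For $1\leq l\leq k+1$, let $E_l$ and $E_l'$ be the idempotents onto $L_{2l-1}$ and $L_{2l+1}$ along $L_{2l}^\perp$, and put $D_l=E_l'-E_l$.
Since $E_lE_l'=E_l$ and $E_l'E_l=E_l'$, we have $D_l^2=0$ and $(I+D_l)L_{2l-1}=L_{2l+1}$. Hence
$$
g(t)=(I+tD_{k+1})\cdots(I+tD_1)
$$
and $g(t)^{-1}$ are polynomials of degree at most $k+1$, with $g(0)=I$ and $g(1)L_1=M_1$.

Put $g_X=g\oplus I_{X'}$ and $g_Y=g\oplus I_{Y'}$. Then $Ag_X=g_YA$, so $G\mapsto g_X(t)Gg_Y(t)^{-1}$ maps $\Out(A)$ onto itself. The outer inverse
$\tilde G_1=g_X(1)^{-1}G_1g_Y(1)$ satisfies $R(A\tilde G_1)=L_1$. By (\ref{3eqh}), condition (R) holds for $G_0$ and $\tilde G_1$ with
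$S=L_0^\perp\oplus Y'$. Formula (\ref{3eqa}) gives a path $\tilde G(t)$ of degree at most three from $G_0$ to $\tilde G_1$, with coefficients
continuous in $x$. Then
$$
G(t)=g_X(t)\,\tilde G(t)\,g_Y(t)^{-1}
$$
satisfies (\ref{1eqa}) and has degree at most $2(k+1)+3$.
\end{proof}

We close with the answer to the question of Makai and Zem\'anek.

\begin{corollary}\label{3C2}
In the $C^*$--algebra $C([0,1]^{\mathbb N},M_2(\C))$, the idempotents of pointwise rank one form a single component of the set of
idempotents. On this component, the least degree of a polynomial path of idempotents joining two points is unbounded. So is the least number
of segments of a polygonal path of idempotents joining two points.
\end{corollary}
\begin{proof}
The Hilbert cube is contractible, and the idempotents of rank one form a path connected component of the idempotents of $M_2(\C)$.
This gives the first assertion. Regard the idempotent $f$ of Lemma \ref{3L3}, for $n=2$, as a function of the first $m$ coordinates.
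Restricting to $[0,1]^m\times\{0\}$, we see that $d(e,f)\geq2k\geq m-1$, and $m$ is arbitrary.

For the last assertion we use the product construction of \cite{Es}. If the segment from $p$ to $p'$ consists of idempotents, then
$(p-p')^2=0$. It follows that $D=p'p-pp'$ satisfies $D^2=0$ and $(1+D)p=p'(1+D)$. A polygonal path with $r$ segments from $e$ to $f$ thus gives
the polynomial path $g(t)eg(t)^{-1}$, where $g(t)=(1+tD_r)\cdots(1+tD_1)$. Its degree is at most $2r$, so $r\geq k$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BS} R. Bott and H. Samelson, On the Pontryagin product in spaces of paths, Comment. Math. Helv., 27 (1953), 320--337.

\bibitem{DX} F. Du and Y. Xue, Perturbation analysis of $A^{(2)}_{T,S}$ on Hilbert spaces, arXiv preprint, September 2012.

\bibitem{Es} J. Esterle, Polynomial connections between projections in Banach algebras, Bull. London Math. Soc., 15 (1983), 253--254.

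\bibitem{Gi} J. Giol, Segments of bounded linear idempotents on a Hilbert space, J. Funct. Anal., 229 (2005), 405--423.

\bibitem{Ko} Z. V. Kovarik, Similarity and interpolation between projectors, Acta Sci. Math. (Szeged), 39 (1977), 341--351.

\bibitem{LT} M. Lauzon and S. Treil, Common complements of two subspaces of a Hilbert space, J. Funct. Anal., 212 (2004), 500--512.

\bibitem{LSJR} J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht, Gradient descent only converges to minimizers,
Proc. Mach. Learn. Res., 49 (2016), 1246--1257.

\bibitem{Lo} S. \L ojasiewicz, Sur les trajectoires du gradient d'une fonction analytique, Seminari di Geometria 1982--1983,
Universit\`a di Bologna, 1984, 115--117.

\bibitem{MZ1} E. Makai, Jr. and J. Zem\'anek, On polynomial connections between projections, Linear Algebra Appl., 126 (1989), 91--94.

\bibitem{MZ2} E. Makai, Jr. and J. Zem\'anek, Nice connecting paths in connected components of sets of algebraic elements in a Banach
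algebra, Czechoslovak Math. J., 66 (2016), 821--828; arXiv:1601.01505.

\bibitem{Mi} J. Milnor, Morse Theory, Princeton University Press, Princeton, 1963.

\bibitem{Na} R. Narasimhan, On the homology groups of Stein spaces, Invent. Math., 2 (1967), 377--385.

\bibitem{Ph} N. C. Phillips, How many exponentials?, Amer. J. Math., 116 (1994), 1513--1543.

\bibitem{Sh} M. Shub, Global Stability of Dynamical Systems, Springer--Verlag, New York, 1987.

\bibitem{Tr} M. Tr\'emon, Polyn\^omes de degr\'e minimum connectant deux projections dans une alg\`ebre de Banach,
Linear Algebra Appl., 64 (1985), 115--132.

\end{thebibliography}
\end{document}
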